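# Covariance Matrix Estimator Selection Against the Full-Dataset Oracle: A Threshold at $J=n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $n$ observations of dimension $J$ and a library of $K$ covariance matrix estimators, one would like to select as well as an oracle that knows their Frobenius errors. For bounded data, Boileau, Hejazi, van der Laan and Dudoit showed that cross-validation matches the oracle for the *training-set* fits, up to a factor close to one and a remainder of order $J^2\log K/(np_n)$. Here $np_n$ is the size of a validation set. We first remove their boundedness assumptions and give a remainder with no explicit dependence on $J$. We then determine when the oracle for the *full-dataset* fits can be matched, for Gaussian data with bounded spectrum and arbitrary candidates. If $J/n\to\gamma<1$, some selector matches it with a remainder of order $\sqrt{\log n}\,\log K$. If $J$ exceeds $n$ by at least $n^{4/5}$ times logarithmic factors, the optimal remainder has exact order $J-n$. When the oracle's risk is of order $n$, asymptotically optimal selection from every library of fixed size is therefore possible if and only if $\gamma\le1$.

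*Keywords:* covariance matrix estimation; cross-validation; high-dimensional statistics; oracle inequality; phase transition

## 1 Introduction

Principal component analysis, discriminant analysis and many other multivariate methods begin with an estimate of a covariance matrix. When the dimension is comparable to the sample size, the sample covariance matrix is usually replaced by a shrinkage, thresholding or factor-based estimator (Ledoit and Wolf, 2004; Bickel and Levina, 2008; Fan et al., 2013). Each works well under its own structural assumptions, so the analyst must choose among them.

Boileau et al. (2021), building on Dudoit and van der Laan (2005), studied cross-validation (CV) for this purpose. Their Theorem 1 is an oracle inequality for arbitrary bounded candidates and bounded data. It has two limitations. First, its remainder is at least of the order of the risk of the sample covariance matrix. Second, it concerns candidates fitted on training sets, whereas the goal in their Equation (3) is to match the best candidate fitted on all the data. Their Corollary 1 assumes that the two oracles are equivalent, and still evaluates the selected candidate on training sets.

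Other work addresses these limitations in part. Bickel and Levina (2008, Theorems 3 and 4) proved asymptotic equivalence to the training-set oracle under conditions that allow Gaussian data. Lamrani et al. (2025) studied the optimal split for a hold-out shrinkage estimator. Selection without splitting is understood for particular covariance libraries, such as projection estimators (Biscay et al., 2012) and banding or tapering estimators (Li and Zou, 2016).

For a Gaussian mean, oracle inequalities without splitting cover projection, affine and Lipschitz estimators (Leung and Barron, 2006; Bellec, 2018; Bellec and Zhang, 2021; Peng, 2026). Baraud et al. (2014) allow arbitrary estimators of a mean, but their bound charges each candidate for its approximation by a linear model. We know of no published result that matches the full-dataset oracle for arbitrary covariance estimators.

We prove two theorems. Theorem 1 contains the theorem of Boileau et al. and gives a dimension-free remainder for the same selector. Theorem 2, our main result, concerns the full-dataset oracle in the Gaussian model. It assumes no smoothness, stability or boundedness of the candidates, and it identifies a threshold at $J=n$. Below the threshold, the remainder falls from order $n\log K$ to order $\sqrt{\log n}\,\log K$. Above it, there are libraries for which every procedure loses both a factor proportional to $K$ and an additive term proportional to $J-n$.

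## 2 Problem Formulation and Background

Let $X_1,\dots,X_n$ be i.i.d. vectors in $\mathbb R^J$ with mean zero and covariance matrix $\psi_0$. Write $\mathbf X$ for the $n\times J$ data matrix and $P_n$ for the empirical distribution. A *library* is a collection of measurable maps $\hat\Psi_1,\dots,\hat\Psi_K$ from data sets to symmetric matrices. Throughout, $n,J,K\ge2$, and $C$ denotes a universal constant that may change between occurrences.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\preceq$ for the positive semidefinite order. For a random scalar or matrix $U$, put $|U|_p=(\mathbb E\|U\|^p)^{1/p}$.

Under the observation-level loss $\|XX^\top-\psi\|^2$, the excess risk of $\psi$ is $\|\psi-\psi_0\|^2$. The full-dataset loss of candidate $k$ and the risk of the *full-dataset oracle* are
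$$
L_k=\|\hat\Psi_k(P_n)-\psi_0\|^2,\qquad R^*(\psi_0)=\mathbb E\min_kL_k .
$$
The minimum is inside the expectation, so the oracle may choose a different candidate for each data set.

A CV scheme is a random split $B_n$, independent of the data, into a training set with empirical distribution $P^0_{n,B_n}$ and a validation set of size $np_n\ge1$. The CV selector $\hat k_{\rm cv}$ minimizes the observation-level loss of the training-set fit, averaged over the validation set and over $B_n$. Its benchmark is the *cross-validated oracle*, which minimizes
$$
L_k^{\rm cv}=\mathbb E_{B_n}\|\hat\Psi_k(P^0_{n,B_n})-\psi_0\|^2 .
$$
In the notation of Boileau et al., $L_k=\tilde\theta_n(k)-\theta_0$ and $L_k^{\rm cv}=\tilde\theta_{p_n,n}(k)-\theta_0$.

Their theorem assumes that the coordinates of $X_1$ are bounded by $\sqrt{M_1}$, and that the entries of $\psi_0$ and of all estimates are bounded by $M_2$. It states that, for $\delta>0$,
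$$
\mathbb EL^{\rm cv}_{\hat k_{\rm cv}}\le(1+2\delta)\,\mathbb E\min_kL_k^{\rm cv}
+16(1+\delta)^2\Big(\frac13+\frac1\delta\Big)(M_1+M_2)^2\frac{J^2(1+\log K)}{np_n}.\tag{1}
$$
Asymptotic equivalence follows when the last term is negligible relative to the oracle's risk. If the library contains the sample covariance matrix, however, that risk is at most $M_1^2J^2/\{n(1-p_n)\}$. The condition then fails whenever $p_n$ is bounded away from one.

## 3 Estimator Selection

All proofs are in the Supplementary Material below.

### 3.1 Optimality Relative to the Cross-Validated Oracle

**Theorem 1.** *Consider any library and any CV scheme. Suppose that one of the following assumptions holds for all symmetric $A$ with $\|A\|=1$.*

**Assumption 1.** *$\operatorname{Var}(X_1^\top AX_1)\le\sigma^2$. In this case put $\varepsilon=\sigma\sqrt{K/(np_n)}$.*

**Assumption 2.** *For all $s\ge0$ with $\tau s<1$,*
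$$\log\mathbb E\exp\{s\langle A,X_1X_1^\top-\psi_0\rangle\}\le\frac{\sigma^2s^2}{2(1-\tau s)}.$$
*In this case put*
$$
\varepsilon=2\sigma\sqrt{\frac{1+\log K}{np_n}}+2\tau\,\frac{1+\log K}{np_n}.
$$

**Finite-Sample Result.** *For every $\delta>0$,*
$$
\mathbb EL^{\rm cv}_{\hat k_{\rm cv}}\le(1+2\delta)\,\mathbb E\min_kL_k^{\rm cv}+(4+2/\delta)\,\varepsilon^2 .\tag{2}
$$

**High-Dimensional Asymptotic Result.** *Let $J$ and $K$ vary arbitrarily with $n$. If $\mathbb E\min_kL_k^{\rm cv}$ is finite and $\varepsilon^2/\mathbb E\min_kL_k^{\rm cv}\to0$, then $\mathbb EL^{\rm cv}_{\hat k_{\rm cv}}/\mathbb E\min_kL_k^{\rm cv}\to1$. If $\varepsilon^2/\min_kL_k^{\rm cv}\to0$ in probability, then $L^{\rm cv}_{\hat k_{\rm cv}}/\min_kL_k^{\rm cv}\to1$ in probability.*

The proof is a finite-sample version of the argument of Bickel and Levina (2008, Theorem 3).

For bounded coordinates, $|X_1^\top AX_1|\le JM_1$, so Hoeffding's lemma gives Assumption 2 with $\sigma=JM_1$ and $\tau=0$. The remainder in (2) is then $(16+8/\delta)M_1^2J^2(1+\log K)/(np_n)$. Thus (2) implies (1), without any bound on the candidates.

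For Gaussian data, diagonalizing the quadratic form gives Assumption 2 with $\sigma=\sqrt2\|\psi_0\|_{\rm op}$ and $\tau=2\|\psi_0\|_{\rm op}$. For every log-concave distribution, Assumption 1 holds with $\sigma^2=8\|\psi_0\|_{\rm op}^2$. This follows from the bound $\operatorname{Var}(Z^\top AZ)\le8\|A\|^2$ for isotropic log-concave $Z$ (Letwin, 2026, Theorem 1.2).

### 3.2 Optimality Relative to the Full-Dataset Oracle

Theorem 1 applies even when a single observation is held out. One might therefore expect the full-dataset oracle to be equally accessible in every dimension. The next theorem shows that it is not.

A *selector* is a possibly randomized function of $\mathbf X$ with values in $\{1,\dots,K\}$. Let $\boldsymbol\Psi_b=\{\psi:0\prec\psi\preceq bI\}$.

**Theorem 2.** *Let $X_i\sim N(0,\psi_0)$ with $\psi_0\in\boldsymbol\Psi_b$. Put $\ell=(1+\log K)\sqrt{1+\log n}$ and*
$$
\rho=\begin{cases}
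\min\Big\{\dfrac Jn\Big(1-\dfrac Jn\Big)^{-4}\ell,\ \ n^{4/5}\ell^{1/5}\Big\},&J<n,\\[2mm]
J-n+n^{4/5}\ell^{1/5},&J\ge n.
\end{cases}
$$

**Finite-Sample Upper Bound.** *For every library and every $\delta\in(0,1]$, there is a selector $\hat k$ such that*
$$
\mathbb EL_{\hat k}\le(1+\delta)R^*(\psi_0)+C\delta^{-3}b^2\rho\qquad\text{for all }\psi_0\in\boldsymbol\Psi_b.\tag{3}
$$

**Finite-Sample Lower Bound.** *If $J\ge n+4$, there is a library of $K$ bounded estimators with the following property. For every possibly randomized estimator $\hat\psi$, there is a $\psi_0\in\boldsymbol\Psi_b$ at which*
$$
\mathbb E\|\hat\psi-\psi_0\|^2\ge\frac{2K}3R^*(\psi_0)+\frac{b^2(J-n)}{600}
\qquad\text{and}\qquad R^*(\psi_0)\ge\frac{b^2(J-n)}{400K}.\tag{4}
$$

Suppose that $\delta\le1/3$ is fixed and $J-n\ge\max\{4,n^{4/5}\ell^{1/5}\}$. Then the two bounds match: the smallest remainder valid for all libraries has order $b^2(J-n)$. The lower bound applies to every estimator, including refitted CV and weighted averages of the candidates. By contrast, Theorem 1 gives the remainder $O(b^2\log^2K)$ in every dimension when the candidates are fitted on $n-1$ observations.

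The upper bound is proved first on average over a prior, and then made uniform by minimax duality in the manner of Wald (1950). For a given prior, we select the candidate closest to the posterior mean. We compare this rule with one that also sees a noisy copy of $\psi_0$, which acts as a fictitious validation set. The main step shows that this extra observation changes the posterior mean very little. Relations between information and posterior means are classical for Gaussian location models (Guo et al., 2005). Here the target is the inverse of the natural parameter, and we control it through an energy identity derived from the Stein–Haff formula (Haff, 1979).

The lower bound combines Shannon's (1948) random coding method with a matrix version of Archimedes' theorem on projections of the sphere. This gives priors whose marginal likelihoods are nearly equal wherever they overlap. The construction needs directions outside the span of the data, which exist only when $J>n$.

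**Corollary 1.** *In the setting of Theorem 2, fix $K$ and $b$, and let $J/n\to\gamma\in(0,\infty)$. Call the full-dataset oracle attainable at level $r_n$ if every sequence of libraries admits selectors with $\mathbb EL_{\hat k}/R^*(\psi_0)\to1$, uniformly over those $\psi_0\in\boldsymbol\Psi_b$ with $r_n\le R^*(\psi_0)<\infty$.*

1. *The oracle is attainable at level $cn$ for every $c>0$ if and only if $\gamma\le1$.*
2. *If $\gamma<1$, it is attainable at every level $r_n$ with $r_n/\sqrt{\log n}\to\infty$.*

*In the attainable cases, $L_{\hat k}/\min_kL_k\to1$ in probability along any sequence of such $\psi_0$ for which $R^*(\psi_0)/\min_kL_k$ is bounded in probability.*

The last conclusion is Equation (3) of Boileau et al. It requires no relation between a candidate's behavior at different sample sizes.

## 4 Discussion

The two oracles behave differently in high dimensions. The training-set oracle can be matched whenever quadratic forms in the data have controlled fluctuations. For arbitrary libraries, the full-dataset oracle can be matched in the Gaussian model up to $J/n\to1$, and no further. Beyond that point, a guarantee for a refitted selection must restrict the candidates or the covariance matrix.

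The selector in (3) depends on $b$, on $\delta$ and on the candidates as functions. It comes from an existence argument, and we do not claim that CV achieves (3). We also do not claim that the remainder below the threshold, or the exponent $4/5$, is optimal. Finally, the lower bound uses nearly singular matrices. We do not know whether it persists under a bounded condition number.

## Supplementary Material: Proofs

We will use the identity
$$
\|a-\psi\|^2-\|a'-\psi\|^2=\|a-y\|^2-\|a'-y\|^2+2\langle a-a',y-\psi\rangle.\tag{5}
$$

### S1 Proof of Theorem 1

Put $v=np_n$. For a split $B$, let $\hat\psi_{k,B}$ be the training-set fit and $S_B$ the validation average of $X_iX_i^\top$. Define
$$
u_{k,B}=\frac{\hat\psi_{k,B}-\psi_0}{\|\hat\psi_{k,B}-\psi_0\|},\qquad \xi_B=\max_k|\langle u_{k,B},S_B-\psi_0\rangle|,
$$
with $0/0=0$. Write $\hat k=\hat k_{\rm cv}$, and let $\tilde k$ minimize $L_k^{\rm cv}$.

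The CV criterion differs from $\mathbb E_B\|\hat\psi_{k,B}-S_B\|^2$ by a term that does not depend on $k$. Hence (5) and the Cauchy–Schwarz inequality give
$$
L^{\rm cv}_{\hat k}-L^{\rm cv}_{\tilde k}\le2\,\mathbb E_B\langle\hat\psi_{\hat k,B}-\hat\psi_{\tilde k,B},S_B-\psi_0\rangle
\le2\Big(\sqrt{L^{\rm cv}_{\hat k}}+\sqrt{L^{\rm cv}_{\tilde k}}\Big)\sqrt{\mathbb E_B\xi_B^2}.
$$
Therefore
$$
0\le\sqrt{L^{\rm cv}_{\hat k}}-\sqrt{L^{\rm cv}_{\tilde k}}\le2\sqrt{\mathbb E_B\xi_B^2}.\tag{6}
$$

Condition on the split and its training set, which fixes the $u_{k,B}$. Under Assumption 1, $\mathbb E\xi_B^2\le K\sigma^2/v$. Under Assumption 2, the sub-gamma tail bound (Boucheron et al., 2013, Section 2.4) gives
$$
\mathbb P\big(\xi_B>\sigma\sqrt{2x/v}+\tau x/v\big)\le2Ke^{-x}.
$$
Thus $\xi_B$ is stochastically dominated by $\sigma\sqrt{2G/v}+\tau G/v$, where $G-\log(2K)$ is standard exponential. Moreover, $|G|_2\le\log(2K)+\sqrt2\le2(1+\log K)$.

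In both cases, the right side of (6) has $L^2$ norm at most $2\varepsilon$. The inequality $(x+y)^2\le(1+2\delta)x^2+(1+\frac1{2\delta})y^2$ now gives (2). The two asymptotic statements follow from (6) by Minkowski's and Markov's inequalities, respectively. ∎

### S2 Proof of the Upper Bound in Theorem 2

By scaling, take $b=1$. We use three standard facts about an $N\times d$ standard Gaussian matrix $Z$, where $2\le d<N$.

**(G1)** With probability at least $1-2e^{-u^2/2}$, all singular values of $Z$ are within $\sqrt d+u$ of $\sqrt N$ (Davidson and Szarek, 2001, Theorem II.13). By integration, $\|Z\|$ and $\|Z^\top Z-NI\|_{\rm op}$ both have $L^s$ norm at most $C\sqrt{Nd}$ for $1\le s\le8d$.

**(G2)** If $N-d\ge4$ and $u\ge1$, then (Halko et al., 2011, Proposition 10.4)
$$\mathbb P\Big\{s_{\min}(Z)^{-1}\ge \frac{e\sqrt N}{N-d+1}\,u\Big\}\le u^{-(N-d+1)}.$$

**(G3)** For a polynomial $f$ and $p\ge2$, $|f(Z)-\mathbb Ef(Z)|_p\le C\sqrt p\,|\nabla f(Z)|_p$ (Pisier, 1986, Theorem 2.2).

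The first lemma bounds the effect of side information on the posterior mean of a Wishart scale matrix.

**Lemma 1.** *Let $\vartheta$ take finitely many values, and let $A=A(\vartheta)$ satisfy $0\prec A\preceq I_d$. Given $\vartheta$, let $W$ be Wishart with scale $A$ and $N$ degrees of freedom, where $2\le d<N$. Given $\vartheta$, let $Y$ be independent of $W$, with positive density $f(y\mid\vartheta)$. Put*
$$
\imath=\log\frac{f(Y\mid\vartheta)}{f(Y\mid W)},\qquad\kappa=\frac N{N-d}.
$$
*Then, for $2\le p\le4d$ and $p'=p/(p-1)$,*
$$
\mathbb E\big\|\mathbb E[A\mid W,Y]-\mathbb E[A\mid W]\big\|^2\le C\kappa^4\frac dN\big(1+\sqrt p\,|\imath|_{p'}\big).
$$

*Proof.* The left side is at most $d$. The claim is therefore immediate if $N-d\le N^{3/4}$ or if $N$ is bounded by a universal constant. We may assume that $N-d\ge\max\{16,N^{3/4}\}$ and $|\imath|_{p'}<\infty$.

Put $\Omega=A^{-1}$ and $\nu=N-d-1$. Let $m$ and $\omega$ be the conditional means of $A$ and $\Omega$ given $W$, and let $m_Y$ and $\omega_Y$ be those given $(W,Y)$. Set
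$$
D=m_Y-m,\qquad\Delta=\omega_Y-\omega,\qquad M=m_Y+m.
$$

Gradients and divergences refer to the Euclidean space of symmetric matrices. Let $\partial_{ab}$ be the derivative in $W$ in the direction $(e_ae_b^\top+e_be_a^\top)/2$. For a symmetric matrix field $H$, put $(\partial H)_{cb}=\sum_a\partial_{ca}H_{ab}$. Then
$$\operatorname{div}H=\operatorname{tr}(\partial H),\qquad\operatorname{div}(H^2)=2\operatorname{tr}\{(\partial H)H\}.$$

The Wishart density is proportional to $\det(W)^{\nu/2}e^{-\langle\Omega,W\rangle/2}$. Extended by zero outside the positive definite cone, it is locally Lipschitz and decays exponentially. Integration by parts gives the Stein–Haff formula
$$
\mathbb E\langle H,\Omega-\nu W^{-1}\rangle=2\,\mathbb E\operatorname{div}H\tag{7}
$$
for smooth $H$ that grows polynomially together with its gradient. We apply (7) conditionally on $(\vartheta,Y)$ and then average. All the posterior means above are smooth and bounded in $W$, with bounded gradients, because $\vartheta$ takes finitely many values.

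*Step 1: an energy identity.* Differentiating Bayes' formula gives
$$\partial_{ca}m_{ab}=-\tfrac12\{\mathbb E[\Omega_{ca}A_{ab}\mid W]-\omega_{ca}m_{ab}\}.$$
Since $\Omega A=I$, summing over $a$ yields $2\partial m=\omega m-I$. Likewise $2\partial m_Y=\omega_Ym_Y-I$. Hence
$$
2\partial D=\omega D+\Delta m_Y,\qquad\operatorname{div}(D^2)=\operatorname{tr}(\omega D^2)+\operatorname{tr}(\Delta m_YD).
$$
Apply (7) to $H=D^2$. As $D$ is a function of $(W,Y)$, we may replace $\Omega$ by $\omega+\Delta$ in the expectation. Rearranging and using $D-2m_Y=-M$, we obtain
$$
\mathbb E\langle D^2,\omega+\nu W^{-1}\rangle=-\mathbb E\operatorname{tr}(\Delta MD).\tag{8}
$$

Convexity of the matrix inverse gives $\omega\succeq m^{-1}\succeq M^{-1}$. The left side of (8) is therefore at least $|M^{-1/2}D|_2^2$. The right side is at most $|M^{-1/2}D|_2\,|M^{1/2}\Delta M|_2$. Since $M\preceq2I$, it follows that
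$$
|D|_2\le\sqrt2\,|M^{-1/2}D|_2\le\sqrt2\,|M^{1/2}\Delta M|_2\le2\,|M^{1/2}\Delta M^{1/2}|_2.\tag{9}
$$

*Step 2: replacing $M$ by $S=W/N$.* Given $\vartheta$, the matrix $W_0=\Omega^{1/2}W\Omega^{1/2}$ has the law of $Z^\top Z$. Put
$$
\Gamma=S^{1/2}\Delta S^{1/2},\qquad\lambda=\|S^{-1/2}AS^{-1/2}\|_{\rm op}=N/\lambda_{\min}(W_0).
$$
By Jensen's inequality,
$$
\|M^{1/2}\Delta M^{1/2}\|\le\|S^{-1/2}MS^{-1/2}\|_{\rm op}\|\Gamma\|\le\big(\mathbb E[\lambda\mid W]+\mathbb E[\lambda\mid W,Y]\big)\|\Gamma\|.
$$
The matrix $\Gamma$ is a difference of two conditional expectations of $S^{1/2}\Omega S^{1/2}-I$, which has the same eigenvalues as $W_0/N-I$. Thus (G1) gives $|\Gamma|_4\le Cd/\sqrt N$.

Let $\lambda_*=2e^2\kappa^2$. By (G2), $\mathbb P(\lambda>\lambda_*u)\le(2u)^{-(N-d)/2}$ for $u\ge1$. Integrating and using $N-d\ge\max\{16,N^{3/4}\}$, we get
$$|(\lambda-\lambda_*)_+|_4\le\lambda_*2^{-(N-d)/8}\le C\kappa^2/\sqrt N.$$
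Now (9) and Hölder's inequality give
$$
|D|_2\le4\lambda_*|\Gamma|_2+4\,|(\lambda-\lambda_*)_+|_4\,|\Gamma|_4\le C\kappa^2\big(|\Gamma|_2+d/N\big).\tag{10}
$$

*Step 3: bounding $\Gamma$.* Bayes' formula gives $\nabla_W\imath=\Delta/2$. Let $H=W\Omega W-NW$. Since $\mathbb E[\Omega\mid W,Y]=\omega+\Delta$ and $\mathbb E[\Delta\mid W]=0$,
$$
2\,\mathbb E\langle\nabla\imath,H\rangle=\mathbb E\langle\Delta,H\rangle=\mathbb E\operatorname{tr}(\Delta W\Delta W)=N^2|\Gamma|_2^2.
$$
By (7) applied to $\imath H$, the left side equals $\mathbb E[\imath T]$, where
$$T=\langle H,\Omega-\nu W^{-1}\rangle-2\operatorname{div}H.$$
Direct calculation gives
$$
\langle H,\Omega\rangle=\operatorname{tr}W_0^2-N\operatorname{tr}W_0,\qquad
\langle H,W^{-1}\rangle=\operatorname{tr}W_0-Nd,
$$
and $\operatorname{div}H=(d+1)(\operatorname{tr}W_0-Nd/2)$. Hence
$$T=\|W_0-NI\|^2-(d+1)\operatorname{tr}W_0,$$
which has mean zero.

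As a function of $Z$, its gradient is $4Z(Z^\top Z-NI)-2(d+1)Z$. By (G1) and (G3), $|T|_p\le C\sqrt p\,Nd$. Hölder's inequality now gives $|\Gamma|_2^2\le C\sqrt p\,(d/N)|\imath|_{p'}$. Substitution in (10) completes the proof. ∎

For $J\ne n$, put
$$
d=\min(n,J),\qquad N=\max(n,J),\qquad a=\frac dN\Big(1-\frac dN\Big)^{-4}\sqrt{1+\log d}.
$$
Define $\rho_0(J)=(J-n)_++a(1+\log K)$ if $J<2n$, and $\rho_0(J)=J-n$ if $J\ge2n$.

**Lemma 2.** *Let $J\ne n$, and draw $\psi_0$ from a finitely supported prior on $\boldsymbol\Psi_1$. Let $\hat k$ index the candidate closest to $m=\mathbb E[\psi_0\mid\mathbf X]$. With expectations also taken over the prior,*
$$
\mathbb EL_{\hat k}\le(1+\delta)\,\mathbb E\min_kL_k+C\delta^{-3}\rho_0(J),\qquad0<\delta\le1.
$$

*Proof.* We may assume that $\mathbb E\min_kL_k<\infty$. Let $u_k$ be $\hat\Psi_k(P_n)-\hat\Psi_{\hat k}(P_n)$ divided by its norm, with $0/0=0$. These directions are functions of $\mathbf X$. Put
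$$
\xi=\max_k|\langle u_k,\psi_0-m\rangle|,\qquad\Lambda=\|\psi_0-m\|^2,\qquad R=\mathbb E\Lambda.
$$
Identity (5) with $y=m$, together with the triangle inequality, gives
$$
\sqrt{L_{\hat k}}\le\min_k\sqrt{L_k}+2\xi.\tag{11}
$$
We will show that
$$
|\xi|_2\le C_0\big(\eta\sqrt R+\sqrt{\rho_0(J)}/\eta\big),\qquad0<\eta\le1,\tag{12}
$$
for a universal $C_0\ge1$. If $J\ge2n$, this follows from $\xi^2\le\Lambda\le J\le2(J-n)$. Assume from now on that $J<2n$.

Let $\Xi$ be an independent standard Gaussian element of the space of symmetric matrices. For $t>0$, define
$$
Y=\sqrt t\,\psi_0+\Xi,\qquad m_Y=\mathbb E[\psi_0\mid\mathbf X,Y],\qquad\imath=\log\frac{f(Y\mid\psi_0)}{f(Y\mid\mathbf X)}.
$$
The variable $Y$ is used only in the analysis. Take $p=2(1+\log d)$, which lies in $[2,4d]$.

*Step 1: the effect of $Y$.* We claim that
$$
\mathbb E\|m_Y-m\|^2\le2(J-n)_++Ca(1+|\imath|_{p'}).\tag{13}
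$$
For $J<n$, this is Lemma 1, because $\mathbf X^\top\mathbf X$ is sufficient.

For $J>n$, let $E$ be the row space of $\mathbf X$. Let the columns of $V$ be an orthonormal basis of $E$, chosen as a measurable function of $E$. The linear Blaschke–Petkantschin formula (Schneider and Weil, 2008, Theorem 7.2.1) states that, in the coordinates $E$ and $\tilde X=\mathbf XV$, Lebesgue measure is proportional to $|\det\tilde X|^{J-n}\,d\tilde X\,dE$. Here $dE$ is the invariant measure on the Grassmannian.

Given $(\psi_0,E)$, the matrix $W=\tilde X^\top\tilde X$ therefore has density proportional to
$$
\det(W)^{(J-n-1)/2}\exp\{-\langle V^\top\psi_0^{-1}V,W\rangle/2\}.
$$
This is an $n$-dimensional Wishart law with $J$ degrees of freedom and scale $A=(V^\top\psi_0^{-1}V)^{-1}\preceq I_n$.

The pair $(E,W)$ is equivalent to $\mathbf X^\top\mathbf X$. Lemma 1 thus applies conditionally on $E$, with the same $\imath$. Averaging over $E$ by Jensen's inequality gives
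$$
\mathbb E\big\|\mathbb E[VAV^\top\mid\mathbf X,Y]-\mathbb E[VAV^\top\mid\mathbf X]\big\|^2\le Ca(1+|\imath|_{p'}).
$$
Also $\psi_0-VAV^\top=\psi_0^{1/2}(I-P)\psi_0^{1/2}$, where $P$ is the orthogonal projection onto the range of $\psi_0^{-1/2}V$. Hence $\|\psi_0-VAV^\top\|^2\le J-n$. The operator $\mathbb E[\,\cdot\mid\mathbf X,Y]-\mathbb E[\,\cdot\mid\mathbf X]$ is a contraction in $L^2$, so (13) follows.

*Step 2: the information in $Y$.* Let $g(\cdot\mid\mathbf X)$ be the Gaussian density with mean $\sqrt t\,m$ and identity covariance. For a standard normal variable $\zeta$,
$$
\imath_0:=\log\frac{f(Y\mid\psi_0)}{g(Y\mid\mathbf X)}=\frac{t\Lambda}2+\sqrt{t\Lambda}\,\zeta\le t\Lambda+\frac{\zeta^2}2.
$$
We have $\mathbb Ee^{-\imath}=\mathbb Ee^{\imath-\imath_0}=1$. Thus $(-\imath)_+$ and $(\imath-\imath_0)_+$ have tails bounded by $e^{-u}$, and $|\imath|_{p'}\le t|\Lambda|_{p'}+C$.

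Next, $|\Lambda|_2\le Cda$. For $n<J<2n$, this follows from $\Lambda\le2n$ and $a\ge1/2$. For $J<n$, conditional Jensen and (G1) give
$$|\psi_0-m|_4\le2\,|\psi_0-\mathbf X^\top\mathbf X/n|_4\le CJ/\sqrt n,$$
which implies the same bound. By interpolation and the choice of $p$,
$$
|\Lambda|_{p'}\le R^{1-2/p}|\Lambda|_2^{2/p}\le(R+a)(Cd)^{2/p}\le C(R+a).
$$
Consequently,
$$
|\imath|_{p'}\le C\{1+t(R+a)\}.\tag{14}
$$

*Step 3: validation with $Y$.* We have $\sqrt t(\psi_0-m_Y)=\mathbb E[\Xi\mid\mathbf X,Y]-\Xi$. The $u_k$ are functions of $\mathbf X$, which is independent of $\Xi$. Conditional Jensen and the Gaussian maximal inequality give
$$
\mathbb E\max_k\langle u_k,\psi_0-m_Y\rangle^2\le\frac4t\,\mathbb E\max_k\langle u_k,\Xi\rangle^2\le\frac{C(1+\log K)}t.
$$
Together with (13) and (14), this yields
$$
\mathbb E\xi^2\le C\big\{(J-n)_++a+ta(R+a)+(1+\log K)/t\big\}.
$$
Taking $t=\eta^2/a$ proves (12).

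*Step 4: conclusion.* The posterior mean minimizes the Bayes risk, so $R\le\mathbb EL_{\hat k}$. The latter is finite by (11). Use (11) and (12) with $\eta=\delta/(16C_0)$ to obtain
$$
(1-\delta/8)\sqrt{\mathbb EL_{\hat k}}\le\sqrt{\mathbb E\min_kL_k}+C\sqrt{\rho_0(J)}/\delta.
$$
Square this, using $(x+y)^2\le(1+\delta/4)x^2+(1+4/\delta)y^2$ and $(1+\delta/4)(1-\delta/8)^{-2}\le1+\delta$. ∎

The next lemma is a standard form of minimax duality.

**Lemma 3.** *Let $F:\boldsymbol\Psi_1\to[0,\infty]$. Suppose that every finitely supported prior $\pi$ admits a selector with Bayes risk at most $\int F\,d\pi$. Then a single randomized selector has risk at most $F(\psi)$ at every $\psi\in\boldsymbol\Psi_1$.*

*Proof.* Identify randomized selectors with maps $\varphi$ from the sample space to the probability simplex in $\mathbb R^K$. They form a convex, weakly compact subset of $L^2$ of the standard Gaussian measure. All laws in the model are equivalent to that measure. The risk $r(\varphi,\psi)=\mathbb E_\psi\sum_k\varphi_kL_k$ is convex in $\varphi$ and, by Fatou's lemma, norm lower semicontinuous. It is therefore weakly lower semicontinuous.

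By compactness, it suffices to satisfy finitely many constraints, at points $\psi_1,\dots,\psi_s$ where $F$ is finite. Consider
$$
\mathcal S=\{z\in\mathbb R^s:\text{ some }\varphi\text{ has }r(\varphi,\psi_j)\le z_j\text{ for all }j\}.
$$
This set is nonempty, closed, convex, upward closed and contained in $[0,\infty)^s$.

Suppose that $(F(\psi_j))_j\notin\mathcal S$. Strict separation gives a probability vector $\pi$ with $\inf_{z\in\mathcal S}\pi\cdot z>\int F\,d\pi$. The inequality persists after mixing $\pi$ with a small multiple of the uniform vector, so we may take all $\pi_j>0$. The selector supplied for this prior then has a finite risk vector, which belongs to $\mathcal S$ and contradicts the inequality. ∎

*Proof of (3).* Lemmas 2 and 3 give (3) with $\rho_0(J)$ in place of $\rho$ whenever $J\ne n$. For $J<n$, we have $\rho_0(J)\le(J/n)(1-J/n)^{-4}\ell$.

We may also use $\rho_0(J')$ for any $J'\ge J$ with $J'\ne n$. To do so, append $J'-J$ independent standard normal coordinates to each observation and extend every candidate by an identity block. The losses are unchanged, and the added coordinates become part of the selector's randomization.

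Take $J'=n+g$, where $g=\max\{J-n,\lceil n^{4/5}\ell^{1/5}\rceil\}$. If $g\ge n$, then $\rho_0(J')=g$. Otherwise,
$$\rho_0(J')\le g+(2n/g)^4\ell\le17g.$$
This gives the remaining cases in the definition of $\rho$. ∎

### S3 Proof of the Lower Bound in Theorem 2

Again take $b=1$. We use the following fact (Eaton, 1989, Chapter 7; Meckes, 2019, Section 2.2). If $n+q\le r$, an $n\times q$ block $G$ of a Haar orthogonal $r\times r$ matrix has density proportional to
$$\det(I-G^\top G)^{(r-n-q-1)/2}\qquad\text{on }\{\|G\|_{\rm op}<1\}.$$
In particular, when $r=n+q+1$ the block is **uniform** on the operator-norm ball.

**Lemma 4.** *Fix $n$ and $q\ge1$, and work in dimension $J_0=n+2q+1$. For each $\epsilon\in(0,1/2)$, there are priors $\pi_O$ on $\boldsymbol\Psi_1$, indexed by orthogonal matrices $O$, and numbers $\beta_\epsilon>0$ and $w_\epsilon\in[q/2,q]$, with the following properties as $\epsilon\to0$.*

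*First, $\beta_\epsilon\to0$. Second, if $O_1,\dots,O_M$ are independent Haar matrices, the expected Bayes risk of the prior $M^{-1}\sum_j\pi_{O_j}$ is*
$$
w_\epsilon\,\mathbb E\frac{\mathsf B}{\mathsf B+1}+o(1),\qquad\mathsf B\sim\operatorname{Binomial}(M-1,\beta_\epsilon),\tag{15}
$$
*uniformly in $M$.*

*Proof.* *Step 1: a nearly flat marginal likelihood.* Put $r=n+q+1$. Write an $n\times J_0$ matrix as $x=(z,y)$, where $z$ has $r$ columns and $y$ has $q$. Define
$$
\mathcal T=\{x:yy^\top\preceq\epsilon^2zz^\top\},\qquad h(x)=e^{-\|x\|^2/2}\det(xx^\top)^{-q/2}.
$$
Let $U$ be uniform among $r\times q$ matrices with orthonormal columns. Let $Z$ be an independent $n\times r$ standard Gaussian matrix. Given $Z$, the matrix $(ZZ^\top)^{-1/2}ZU$ is uniform on the operator-norm ball. The law $\mu$ of $(Z,\epsilon ZU)$ therefore has density proportional to
$$
e^{-\|z\|^2/2}\det(zz^\top)^{-q/2}\,\mathbf 1_{\mathcal T}(x).
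$$
On $\mathcal T$, the ratio of $h$ to this expression lies between $e^{-\epsilon^2\|z\|^2/2}(1+\epsilon^2)^{-nq/2}$ and $1$. Under $\mu$, the block $z$ is standard Gaussian, so the ratio tends to one in $L^1(\mu)$. Hence the probability law $Q$ with density proportional to $h\mathbf 1_{\mathcal T}$ is well defined, and $\operatorname{TV}(\mu,Q)\to0$.

Because $\mu$ has a density, we can choose $\eta\in(0,\epsilon]$ so that adding independent $N(0,\eta)$ noise to every entry changes $\mu$ by at most $\epsilon$ in total variation. Put $F_U=(I_r,\epsilon U)$ and
$$
\psi_{O,U}=O(F_U^\top F_U+\eta I)O^\top,\qquad\Pi_O=O\operatorname{diag}(I_r,0)O^\top.
$$
Let $\pi_O$ be the law of $\psi_{O,U}$. These matrices are positive definite, with operator norm $1+\epsilon^2+\eta$. Dividing by this number places them in $\boldsymbol\Psi_1$ and multiplies Bayes risks by $1+o(1)$. We omit that division below.

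Under $\pi_O$, the marginal law of $\mathbf X$ is within $o(1)$ in total variation of the law $Q_O$ with density proportional to $h(x)\mathbf 1_{\mathcal T}(xO)$. Its normalizing constant does not depend on $O$, since $h(xO)=h(x)$. Also $\|\psi_{O,U}-\Pi_O\|\to0$ uniformly in $O$ and $U$.

All targets lie in $\{0\preceq\psi\preceq2I\}$. Estimators may be restricted to this set, on which the loss is bounded and Lipschitz. Up to $o(1)$, uniformly in $M$ and the $O_j$, the required Bayes risk is thus that of the following experiment: draw $j_*$ uniformly from $\{1,\dots,M\}$, observe $\mathbf X\sim Q_{O_{j_*}}$, and estimate $\Pi_{O_{j_*}}$.

*Step 2: the constants.* For $x$ of full row rank and Haar $O$, put
$$\beta_\epsilon=\mathbb P(xO\in\mathcal T),\qquad 
w_\epsilon=\mathbb E\Big[\big\|\Pi_O-\mathbb E[\Pi_O\mid xO\in\mathcal T]\big\|^2\Bigm|xO\in\mathcal T\Big].$$
The set $\mathcal T$ is invariant under left multiplication by invertible matrices. Every such $x$ equals $G(I_n,0)O'$ for some invertible $G$ and orthogonal $O'$. Hence neither number depends on $x$. Taking $x$ to be standard Gaussian shows that $\beta_\epsilon$ is the Gaussian measure of $\mathcal T$. It is therefore positive and tends to zero.

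Now take $x=(I_n,0)$. Let $\bar P$ be the conditional mean of the rank-$q$ projection $I-\Pi_O$, given $xO\in\mathcal T$. The conditioning event is invariant under left multiplication of $O$ by block-diagonal orthogonal matrices with blocks of sizes $n$ and $2q+1$. Thus $\bar P=\operatorname{diag}(\alpha I_n,\alpha'I_{2q+1})$.

The event forces $\alpha\le\epsilon^2$, and $\operatorname{tr}\bar P=q$ forces $\alpha'\le q/(2q+1)$. Hence $0\preceq\bar P\preceq I/2$, and
$$w_\epsilon=q-\|\bar P\|^2\in[q/2,q].$$

*Step 3: the Bayes risk.* Given $\mathbf X$ and $O_1,\dots,O_M$, the posterior of $j_*$ is uniform on $\mathcal I=\{j:\mathbf XO_j\in\mathcal T\}$. The Bayes estimator is the average of $\Pi_{O_j}$ over $\mathcal I$.

With the $O_j$ random, the joint density of $(j_*,\mathbf X,O_1,\dots,O_M)$ is proportional to $h(x)\mathbf 1_{\mathcal T}(xO_{j_*})$. Therefore $\mathsf B=|\mathcal I|-1$ is $\operatorname{Binomial}(M-1,\beta_\epsilon)$. Moreover, given $(\mathbf X,j_*,\mathcal I)$, the matrices $O_j$ with $j\in\mathcal I$ are i.i.d. from Haar measure conditioned on $\mathbf XO\in\mathcal T$.

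The expected squared distance between one of these $\mathsf B+1$ projections and their average is $w_\epsilon\mathsf B/(\mathsf B+1)$. This proves (15). ∎

*Proof of (4).* Take $q=\lfloor(J-n-2)/2\rfloor$. Then $q\ge(J-n)/5$ and $J_0\le J-1$. Put $M=\lfloor1/(K\beta_\epsilon)\rfloor$, and draw $KM$ independent Haar matrices in $K$ groups of size $M$. Let $\pi_k$ be the average of the priors in group $k$, and let $\pi=K^{-1}\sum_k\pi_k$. Write $\mathcal B(\cdot)$ for Bayes risk.

For a single group, $\mathbb E[\mathsf B/(\mathsf B+1)]\le\mathbb E\mathsf B/2\le1/(2K)$. For all groups together, $\mathsf B$ converges in law to a Poisson variable with mean one as $\epsilon\to0$, and $\mathbb E[\mathsf B/(\mathsf B+1)]\to e^{-1}$. Lemma 4 gives
$$
\mathbb E\Big[\mathcal B(\pi)-\frac{2K}3\cdot\frac1K\sum_k\mathcal B(\pi_k)\Big]\ge\Big(\frac1e-\frac13\Big)w_\epsilon-o(1).
$$
Since $w_\epsilon\ge(J-n)/10$, the right side exceeds $(J-n)/300$ for small $\epsilon$. Fix such an $\epsilon$ and a realization of the Haar matrices for which the bracket exceeds $(J-n)/300$.

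Let $\hat\Psi_k$ be the posterior mean under $\pi_k$. It is a bounded function of $\mathbf X^\top\mathbf X$. Draw $k$ uniformly and then draw $\psi_0\sim\pi_k$. Any estimator $\hat\psi$ has average risk at least $\mathcal B(\pi)$, while the average of $R^*(\psi_0)$ is at most $K^{-1}\sum_k\mathcal B(\pi_k)$. Hence some $\psi_0$ satisfies
$$
\mathbb E\|\hat\psi-\psi_0\|^2\ge\frac{2K}3R^*(\psi_0)+\frac{J-n}{300}.\tag{16}
$$

To pass from dimension $J_0$ to $J$, extend the covariance matrices and the candidates by an identity block. Then add $\sqrt s$ to the last diagonal entry of every candidate, where $s=(J-n)/(400K)$. Every candidate's loss increases by exactly $s$, so the new oracle risk is at least $s$.

The upper-left block of any estimator in dimension $J$ is a randomized estimator in dimension $J_0$, with no greater loss. Thus (16) applies to it. Since $(2K/3)s=(J-n)/600$, both inequalities in (4) follow. ∎

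### S4 Proof of Corollary 1

For fixed $K$, we have $\rho=O(\sqrt{\log n})$ if $\gamma<1$, and $\rho=o(n)$ if $\gamma=1$. Whenever $\rho/r_n\to0$, take $\delta=(\rho/r_n)^{1/4}$ in (3). This proves attainability at level $r_n$.

If $\gamma>1$, choose $0<c<b^2(\gamma-1)/(400K)$. By (4), for all large $n$ there is a library against which every selector has $\mathbb EL_{\hat k}/R^*(\psi_0)\ge4/3$ at some $\psi_0$ with $cn\le R^*(\psi_0)<\infty$. The oracle is therefore not attainable at level $cn$.

Finally, $L_{\hat k}-\min_kL_k$ is nonnegative. In the attainable cases, Markov's inequality gives $(L_{\hat k}-\min_kL_k)/R^*(\psi_0)\to0$ in probability. Multiplying by $R^*(\psi_0)/\min_kL_k$ proves the last statement. ∎
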